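\documentclass[11pt]{article}

\usepackage[a4paper,textwidth=15cm,textheight=25cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ts}[2]{\overline{T}_{#1,#2}}
\newcommand{\mus}[2]{\widetilde{\mu}_{#1,#2}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{On the convolution powers whose rescaled iterated equilibrium distributions converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

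\maketitle

\begin{abstract}
We show that, for every set $N$ of positive integers, there is a lifetime distribution whose $n$-th convolution power has convergent rescaled iterated equilibrium distributions exactly when $n\in N$. Its failure rate may be taken within any relative error $\delta>0$ of a Weibull failure rate with any shape parameter $\alpha\geq1$. For $\alpha<1$, the largest relative error under which all convolution powers must converge or diverge together is $2^{1-\alpha}-1$. We also prove that a non-exponential limit is always shared by all the powers.
\end{abstract}

\section{Introduction}

The limit behavior of iterated equilibrium distributions was considered by Harkness and Shantaram~\cite{HS69}, who proved convergence, after rescaling, for bounded lifetimes and for lifetimes with increasing failure rate. The possible limits and further convergence criteria were studied by van Beek and Braat~\cite{BB73}, Vardi et al.~\cite{VSL81}, Whitt~\cite{W85} and Jedidi et al.~\cite{JBH16,JBH24}. Arab, Hadjikyriakou and Oliveira~\cite{AHO19} connected this problem with convolutions. Their Theorem~7 expresses the iterated distributions of a sum of $n$ independent copies of a lifetime through those of a sum of $n-1$ copies, and their Corollary~11 uses this to carry the exponential limit from the exponential law to all its convolution powers. They also find the limits, without rescaling, for the Gamma and Weibull families. We ask how far this passage from one convolution power to another can be extended.

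We first fix the notation. All lifetimes $X,Y$ are nonnegative and absolutely continuous, with finite moments of every order. We write $\Fb_Y$ for the tail of $Y$, $S_n=X_1+\cdots+X_n$ for a sum of independent copies of $X$, and $\dN=\{1,2,\ldots\}$.

\begin{definition}
\label{def:iter}
The $s$-iterated distribution $T_{Y,s}=1-\Ts{Y}{s}$ induced by $Y$ is given by $\Ts{Y}{1}=\Fb_Y$ and
\[
\Ts{Y}{s+1}(x)=\frac{1}{\mus{Y}{s}}\int_x^\infty\Ts{Y}{s}(t)\,dt,
\qquad \mus{Y}{s}=\int_0^\infty\Ts{Y}{s}(t)\,dt .
\]
\end{definition}

Fubini's theorem gives the well-known formulas (see~\cite{AHO19})
\begin{equation}
\label{eq:closed}
\Ts{Y}{s+1}(x)=\frac{\dE(Y-x)_+^{s}}{\dE Y^{s}},
\qquad
\mus{Y}{s}=\frac{\dE Y^s}{s\,\dE Y^{s-1}},\qquad s\geq1 .
\end{equation}

\begin{definition}
Let $G$ be a probability distribution on $[0,\infty)$ that is not a point mass. We say that $Y$ is attracted to $G$ if there are constants $c_s>0$ such that $T_{Y,s}(c_s\,\cdot)$ converges weakly to $G$. The set of those $n\in\dN$ for which $S_n$ is attracted to some $G$ is denoted by $\cN(X)$.
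\end{definition}

The distance to the exponential law, after rescaling by the mean, will be measured by
\[
\Delta_s(Y)=\sup_{x\geq0}\left|\Ts{Y}{s}(\mus{Y}{s}\,x)-e^{-x}\right| .
\]
Our examples lie in the following neighborhoods of the Weibull laws.

\begin{definition}
Let $\alpha>0$ and $0<\delta<1$. We write $X\in\cW(\alpha,\delta)$ if $\Fb_X=e^{-H}$, where $H(x)=\int_0^xH'(t)\,dt$ and the failure rate $H'$ satisfies
\[
(1-\delta)\,\alpha x^{\alpha-1}\leq H'(x)\leq(1+\delta)\,\alpha x^{\alpha-1}
\quad\text{for almost every }x>0 .
\]
\end{definition}

Increasing failure rates are preserved by convolution (Barlow et al.~\cite{BMP63}), so it follows from~\cite{HS69} that $\cN(X)=\dN$ for such lifetimes. This covers the Weibull laws with $\alpha\geq1$. Our main result, Theorem~\ref{thm:main}, shows that an arbitrarily small relative change in their failure rate removes every relation between the powers: \emph{for $\alpha\geq1$ and $0<\delta<1$, every subset of $\dN$ equals $\cN(X)$ for some $X\in\cW(\alpha,\delta)$.} For instance, the rescaled iterated distributions of $S_n$ may converge exactly when $n$ is prime.

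We are not aware of earlier examples where $\cN(X)$ differs from $\emptyset$ and $\dN$. The closest work we know concerns the question of Embrechts and Goldie~\cite{EG80} on convolution roots in classes of regular tails, for which counterexamples were given, among others, by Xu et al.~\cite{XFW15} and Watanabe~\cite{W19}. For long-tailed distributions, membership still passes from each power to all the higher ones \cite[Corollary~2.1]{XFW15}. In the present problem it passes in neither direction.

Section~2 relates $\Delta_s$ to moments and to size-biased variables. Section~3 gives a criterion for convergence and one for divergence for convolution powers. Section~4 contains the main construction. In Section~5 we treat $\alpha<1$ and find the sharp threshold $\delta=2^{1-\alpha}-1$. Section~6 shows what does pass between the powers of a general lifetime: a non-exponential limit passes to all of them, and an exponential limit without rescaling passes to the higher ones.

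\section{Moments and exponential approximation}

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the distribution and on $n$, but not on $s$, $j$ or $x$. The same applies to the constants implied by $O(\cdot)$ and by $a\asymp b$, which means $cb\leq a\leq Cb$.

For $s\geq2$, let $J_s=\int_0^\infty t^{s-2}\Fb_Y(t)\,dt=\dE Y^{s-1}/(s-1)$, and let $Z_s$ have density $t^{s-2}\Fb_Y(t)/J_s$. Put
\[
z_s=\dE Z_s=\frac{J_{s+1}}{J_s}=(s-1)\mus{Y}{s},\qquad V_s=\frac{Z_s}{z_s}.
\]
Then
\begin{equation}
\label{eq:mom}
\Var V_s=\frac{z_{s+1}}{z_s}-1,\qquad
\dE V_s^4=\frac{z_{s+1}z_{s+2}z_{s+3}}{z_s^3},\qquad
\dE\frac1{Z_{s+1}}=\frac1{z_s},
\end{equation}
so $z_s$ is nondecreasing. Integration by parts in (\ref{eq:closed}) gives $\Ts{Y}{s}(x)=\dE(1-x/Z_s)_+^{s-2}$ for $s\geq3$. Since $|(1-y/(s-1))_+^{s-2}-e^{-y}|\leq C/s$ for all $y\geq0$, we get
\begin{equation}
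\label{eq:mix}
\sup_{x\geq0}\left|\Ts{Y}{s}(x)-\dE e^{-(s-1)x/Z_s}\right|\leq\frac Cs .
\end{equation}
The use of moment ratios goes back to~\cite{HS69}, and the reduction to size-biased variables is developed in~\cite{JBH16}. The next two lemmas put these ideas in the quantitative form we need.

\begin{lemma}
\label{lem:general}
For every lifetime $Y$ the following hold.
\begin{enumerate}
\item[(a)] $\Delta_s(Y)\leq C\left(\log(z_{s+1}/z_s)+1/s\right)\leq C(\Var V_s+1/s)$ for $s\geq3$.
\item[(b)] If $\Delta_s(Y)\to0$ along a subsequence, then $V_s\to1$ in probability along that subsequence, and $Y$ can only be attracted to exponential laws.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\geq0$ and $v>0$ we have
\[
\left|e^{-x/v}-e^{-x}-xe^{-x}(v-1)\right|\leq C(v-1)^2 .
\]
Indeed, the second derivative of $e^{-x/v}$ in $v$ is uniformly bounded for $v\geq1/2$, and the left side is uniformly bounded for $v<1/2$. As $\dE V_s=1$, (\ref{eq:mix}) gives $\Delta_s(Y)\leq C(\Var V_s+1/s)$. Part (a) follows from this, from $\Delta_s(Y)\leq1$, and from $\min\{1,v\}\leq2\log(1+v)\leq 2v$.

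Along the subsequence in (b), (\ref{eq:mix}) gives $\dE e^{-x/V_s}\to e^{-x}$ for all $x\geq0$. Hence $V_s\to1$ in probability, by the continuity theorem for Laplace transforms. Suppose $Y$ is attracted to $G$ with constants $c_s$, and pass to a further subsequence along which $\mus{Y}{s}/c_s\to\lambda\in[0,\infty]$. As $G$ is a probability distribution and not a point mass, $0<\lambda<\infty$, and $G$ is exponential with mean $\lambda$.
\end{proof}

\begin{lemma}
\label{lem:weibull}
Assume that $e^{-Cx^\alpha}\leq\Fb_Y(x)\leq Ce^{-cx^\alpha}$ for some $\alpha>0$ and all $x\geq0$.
\begin{enumerate}
\item[(a)] We have $z_s\asymp s^{1/\alpha}$, $\sup_s\dE V_s^4<\infty$, and $\sum_{s\leq M}\Delta_s(Y)=O(\log M)$.
\item[(b)] If $s\geq3$ and $\dP(|\log Z_s-b|>v)\leq p$, where $b$ is real and $v>0$, then $\Delta_s(Y)\leq C(v^2+\sqrt p+1/s)$, with $C$ depending only on the law of $Y$.
\item[(c)] The following are equivalent: $Y$ is attracted to some law; there are constants $b_s$ such that $\log Z_s-b_s\to0$ in probability; $\Delta_s(Y)\to0$.
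\end{enumerate}
\end{lemma}

\begin{proof}
Stirling's formula gives $\log J_s=\alpha^{-1}s\log s+O(s)$. As $z_s$ is nondecreasing,
\[
(J_s/J_2)^{1/(s-2)}\leq z_s\leq(J_{2s}/J_s)^{1/s},\qquad s\geq3,
\]
so $z_s\asymp s^{1/\alpha}$. The other claims in (a) follow from (\ref{eq:mom}) and by summing the first bound in Lemma~\ref{lem:general}(a).

For (b), let $V_s'$ be an independent copy of $V_s$. Outside an event of probability at most $2p$ we have $|\log V_s-\log V_s'|\leq2v$, and so $|V_s-V_s'|\leq2v\max\{V_s,V_s'\}$. By the Cauchy--Schwarz inequality,
\[
2\Var V_s=\dE(V_s-V_s')^2\leq8v^2\,\dE V_s^2+\left(2p\,\dE(V_s-V_s')^4\right)^{1/2}\leq C(v^2+\sqrt p),
\]
and Lemma~\ref{lem:general}(a) applies.

For (c), suppose $Y$ is attracted to $G$. By (a), $\liminf\Delta_s(Y)=0$, so $G$ is exponential, and we may take its mean to be $1$. Then (\ref{eq:mix}) and the continuity theorem give $(s-1)c_s/Z_s\to1$ in probability, which is the second condition. The second condition implies the third by (b), and the third implies the first by definition.
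\end{proof}

\section{Iterated distributions of convolution powers}

In this section $X\in\cW(\alpha,\delta)$, with $\alpha>0$ and $0<\delta<1$, and $n$ is fixed. The notation of Section~2 refers to $Y=S_n$. As is usual in large deviations (see also Balkema et al.~\cite{BKR93} for convex exponents), we describe the tail of $S_n$ by an infimal convolution:
\[
H_n(x)=\min\Big\{\sum_{i=1}^nH(x_i):\ x_i\geq0,\ \sum_{i=1}^nx_i=x\Big\},
\qquad \Phi(u)=H_n(e^u).
\]

\begin{lemma}
\label{lem:tail}
We have $H_n(x)\asymp x^\alpha$. The function $\Phi$ is locally Lipschitz, and $\Phi'(u)\asymp e^{\alpha u}$ almost everywhere. Moreover,
\begin{equation}
\label{eq:tail}
e^{-H_n(x)}\leq\Fb_{S_n}(x)\leq(1+H_n(x))^{n-1}e^{-H_n(x)} .
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $H(x)\asymp x^\alpha$ and $\sum x_i^\alpha\asymp(\sum x_i)^\alpha$. Since $c\leq xH'(x)/H(x)\leq C$, we have $e^{cv}H(x)\leq H(e^vx)\leq e^{Cv}H(x)$ for $v\geq0$. Multiplying all the $x_i$ by $e^v$ shows that $H_n$ satisfies the same inequalities. Thus $\log\Phi$ is Lipschitz with derivative in $[c,C]$, which gives the claims on $\Phi$.

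For the lower bound in (\ref{eq:tail}), take a minimizer $(x_i)$ and consider the event that $X_i>x_i$ for all $i$. For the upper bound, $S_n>x$ implies $\sum H(X_i)\geq H_n(S_n)>H_n(x)$. The $H(X_i)$ are independent standard exponential variables, so their sum exceeds $h\geq0$ with probability $e^{-h}\sum_{i<n}h^i/i!\leq(1+h)^{n-1}e^{-h}$.
\end{proof}

In particular, Lemma~\ref{lem:weibull} applies to $S_n$, and $\log Z_s$ has density
\begin{equation}
\label{eq:density}
\pi_s(u)=J_s^{-1}\,w(u)\,e^{(s-1)u-\Phi(u)},\qquad 1\leq w(u)\leq(1+\Phi(u))^{n-1}.
\end{equation}
We show next that enough convexity of $\Phi$ makes this density concentrate, while a failure of convexity makes it split in two for suitable values of $s$.

\begin{proposition}
\label{prop:conv}
Assume that, for some $\gamma>0$, the function $x^{1-\gamma}H_n'(x)$ agrees almost everywhere with a nondecreasing function. Then $\Delta_s(S_n)=O(s^{-1}\log s)$.
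\end{proposition}

\begin{proof}
We may take $e^{-\gamma u}\Phi'(u)$ to be nondecreasing. Then $\Phi'$ increases from $0$ to $\infty$, and there is $b$ with $\Phi'(b-)\leq s-1\leq\Phi'(b+)$. By Lemma~\ref{lem:tail}, $e^{\alpha b}\asymp s$. We have $\Phi'(b+v)\geq(s-1)e^{\gamma v}$ for $v>0$, and the reverse inequality for $v<0$. Hence
\[
D(v):=\Phi(b+v)-\Phi(b)-(s-1)v\geq(s-1)\int_0^v(e^{\gamma y}-1)\,dy\geq cs\min\{v^2,|v|\}.
\]
The density of $\log Z_s-b$ is proportional to $w(b+v)e^{-D(v)}$. The integral of this function is at least $c/s$, because $D(v)\leq C$ for $|v|\leq1/s$. Also, $w(b+v)\leq Cs^{n-1}e^{\alpha n|v|}$. Taking $v_s=(As^{-1}\log s)^{1/2}$, we find, for large $s$,
\[
\dP(|\log Z_s-b|>v_s)\leq Cs^n\int_{|v|>v_s}e^{\alpha n|v|-cs\min\{v^2,|v|\}}\,dv
\leq Cs^n\left(s^{-cA}+e^{-cs/2}\right).
\]
For a large constant $A$ this is eventually at most $s^{-2}$, and Lemma~\ref{lem:weibull}(b) concludes the proof.
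\end{proof}

\begin{proposition}
\label{prop:div}
Assume that there are $\rho,\kappa>0$ and $x_j\to\infty$ such that
\begin{equation}
\label{eq:corner}
2H_n(x_j)-H_n(x_je^{-\rho})-H_n(x_je^{\rho})\geq\kappa x_j^\alpha .
\end{equation}
Then there are integers $s_j\asymp x_j^\alpha$ with $\liminf_j\Delta_{s_j}(S_n)>0$. In particular, $n\notin\cN(X)$.
\end{proposition}

\begin{proof}
Put $u_j=\log x_j$. By the bound on $\Phi'$, there is $\theta\in(0,1)$, independent of $j$, such that $2\Phi(u)-\Phi(u-\rho)-\Phi(u+\rho)\geq\kappa x_j^\alpha/2$ whenever $|u-u_j|\leq\theta$. For these $u$, large $j$ and every $s$, (\ref{eq:density}) gives
\[
\pi_s(u)\leq Cx_j^{\alpha(n-1)}e^{-\kappa x_j^\alpha/4}\sqrt{\pi_s(u-\rho)\,\pi_s(u+\rho)} .
\]
The square root has integral at most $1$, so
\begin{equation}
\label{eq:gap}
\lim_{j\to\infty}\ \sup_{s\geq2}\dP(|\log Z_s-u_j|\leq\theta)=0 .
\end{equation}

We now find a step at which there is mass on both sides of this interval. By (\ref{eq:mom}) and Markov's inequality, for $s\geq3$,
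\begin{equation}
\label{eq:markov}
\dP(Z_s>x_j)\leq z_s/x_j,\qquad \dP(Z_s\leq x_j)\leq x_j/z_{s-1}.
\end{equation}
Thus, for each large $j$, the probability $\dP(Z_s>x_j)$ is at most $1/2$ at $s=3$ and tends to $1$ as $s\to\infty$. Choose $s=s_j\geq3$ such that
\[
\dP(Z_s>x_j)\leq\tfrac12<\dP(Z_{s+1}>x_j)=\dE\left(V_s\mathbf 1_{\{Z_s>x_j\}}\right).
\]
The Cauchy--Schwarz inequality gives $\dP(Z_s>x_j)\geq1/(4\dE V_s^2)\geq c$. Now (\ref{eq:markov}) yields $z_s\geq cx_j$ and $z_{s-1}\leq2x_j$, so $s_j\asymp x_j^\alpha$.

By (\ref{eq:gap}), both $\dP(\log Z_{s_j}<u_j-\theta)$ and $\dP(\log Z_{s_j}>u_j+\theta)$ are eventually bounded away from $0$. Therefore no subsequence of $V_{s_j}$ tends to $1$ in probability. The conclusions follow from Lemma~\ref{lem:general}(b) and Lemma~\ref{lem:weibull}(c).
\end{proof}

\section{Iterated distributions induced by perturbed Weibull laws with $\alpha\geq1$}

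The construction uses, for each $k$, a perturbation of $H$ that creates a concave corner in $H_n$ for $n=k$ and for no other $n$. It is a bump with a flat top, and each additional summand shortens it by one unit. At $n=k$ the flat top has disappeared and the two sides meet at a corner. At $n=k+1$ the whole bump has disappeared.

Let $\psi(y)=0$ for $y\leq0$, $\psi(y)=y-y^2$ for $0\leq y\leq\frac12$, and $\psi(y)=\frac14$ for $y\geq\frac12$. This function is nondecreasing and $1$-Lipschitz. On $[0,\infty)$ it is concave, hence subadditive. For $n,k\in\dN$, define
\[
B_{n,k}(y)=\psi\left(\min\left\{y-n,\ k+\tfrac12-y\right\}\right).
\]
Then $B_{n,k}$ is $1$-Lipschitz and vanishes unless $n<y<k+\frac12$. Its shape is as follows.
\begin{itemize}
\item If $n>k$, it is identically zero.
\item If $n<k$, it is constant near the midpoint of its support. Its derivative is piecewise affine, with slopes $0$ or $-2$, and jumps only at the two endpoints of the support. Both jumps are upward.
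\item If $n=k$, then
\begin{equation}
\label{eq:peak}
B_{n,n}\left(n+\tfrac14+y\right)=\tfrac3{16}-\tfrac12|y|-y^2,\qquad |y|\leq\tfrac14 .
\end{equation}
\end{itemize}

\begin{lemma}
\label{lem:bump}
Let $n,k\in\dN$.
\begin{enumerate}
\item[(a)] If $y_1,\ldots,y_n$ are real numbers with sum $y$, then $\sum_i\left(B_{1,k}(y_i)+(-y_i)_+\right)\geq B_{n,k}(y)$.
\item[(b)] If $0\leq y\leq n(2k+1)$, there are $y_1,\ldots,y_n\in[0,2k+1]$ with sum $y$ such that $\sum_iB_{1,k}(y_i)=B_{n,k}(y)$. If also $y\geq1$, they may be chosen in $\{0\}\cup[\frac12,2k+1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), assume first that all $y_i\geq0$. If $B_{1,k}(y_i)=\psi(k+\frac12-y_i)$ for some $i$, this term alone is at least $\psi(k+\frac12-y)\geq B_{n,k}(y)$. Otherwise $B_{1,k}(y_i)=\psi(y_i-1)$ for every $i$, and subadditivity gives
\[
\sum_iB_{1,k}(y_i)\geq\psi\Big(\sum_i(y_i-1)_+\Big)\geq\psi(y-n)\geq B_{n,k}(y).
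\]
For real $y_i$, apply this to the numbers $(y_i)_+$, whose sum is $y+\sum_i(-y_i)_+$, and use that $B_{n,k}$ is $1$-Lipschitz.

For (b), if $y\leq n$, split $y$ into $\lceil y\rceil$ equal parts and complete with zeros. The parts are at most $1$, so $B_{1,k}$ vanishes on them, and they are at least $\frac12$ when $y\geq1$. If $y\geq k+\frac12$, use instead $\lceil y/(2k+1)\rceil$ equal parts. These lie in $[k+\frac12,2k+1]$, where $B_{1,k}$ also vanishes. Finally, let $n<y<k+\frac12$. For the vectors $(y,0,\ldots,0)$ and $(y-n+1,1,\ldots,1)$, the sum $\sum_iB_{1,k}(y_i)$ is at most $\psi(k+\frac12-y)$ and $\psi(y-n)$, respectively. The smaller of these two bounds is $B_{n,k}(y)$, and (a) forces equality.
\end{proof}

We now place the bumps on a convex function $L$ close to $x^\alpha$. Fix $\alpha\geq1$, $0<\delta<1$ and $N\subset\dN$. For $j\geq1$, let $k_j=k$ when $j$ is an odd multiple of $2^{k-1}$. Each value is taken along an arithmetic progression, and $k_1+\cdots+k_j=\sum_{i\geq0}\lfloor j/2^i\rfloor\leq2j$. With $\eta>0$ to be chosen, set
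\[
\eps_j=\eta k_j^{-2}\quad\text{if }k_j\notin N,\qquad \eps_j=0\quad\text{if }k_j\in N .
\]

\begin{description}
\item[{\rm\textit{The case $\alpha=1$.}}] Let $L(x)=x$, $a_j=0$, $p_j=1$, $\ell_1=1$ and $\ell_{j+1}=(2k_j+1)\ell_j$. Put $C_0=2$, and choose $\eta\leq\min\{\delta,1/(8C_0)\}$.

\item[{\rm\textit{The case $\alpha>1$.}}] Choose $q>1$ with $q^{\alpha-1}<1+\delta$. Let $L$ interpolate $x^\alpha$ linearly between the points $q^j$, $j\in\mathbb Z$, with $L(0)=0$. Let $p_j$ be its slope on $[q^j,q^{j+1}]$, so that $p_{j-1}=q^{1-\alpha}p_j$. For $j\geq1$ put $a_j=q^j$ and $\ell_j=(q-1)q^j/(2k_j+1)$. Put $C_0=2+3/(q-1)$, and choose $\eta\leq\min\{1-q^{1-\alpha},1/(8C_0)\}$ so small that $(1+\eta)q^{\alpha-1}\leq1+\delta$ and $(1-\eta)q^{1-\alpha}\geq1-\delta$.
\end{description}

In both cases $L$ is convex, and it is affine with slope $p_j$ on $I_j=[a_j,a_j+(2k_j+1)\ell_j]$. For $n\in\dN$ define
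\begin{equation}
\label{eq:K}
K_n(x)=nL\left(\frac xn\right)+\sum_{j\geq1}\eps_jp_j\ell_j\,B_{n,k_j}\left(\frac{x-na_j}{\ell_j}\right).
\end{equation}
The $j$-th term vanishes outside
\[
A_{n,j}=\left\{x:\ n\ell_j<x-na_j<(k_j+\tfrac12)\ell_j\right\}\subset nI_j .
\]
For fixed $n$ these open intervals are disjoint. Indeed, for $\alpha>1$ the intervals $nI_j$ have disjoint interiors, and for $\alpha=1$ we have $A_{n,j}\subset(\ell_j,\ell_{j+1}/2)$. As $A_{n,j}$ is empty unless $n\leq k_j$, we also have
\begin{equation}
\label{eq:C0}
x/\ell_j\leq C_0k_j^2\qquad\text{for }x\in A_{n,j}.
\end{equation}

Let $X$ have tail $e^{-H}$ with $H=K_1$. Then $1-\eta\leq H'/L'\leq1+\eta$ almost everywhere. When $\alpha>1$, the mean value theorem gives $q^{1-\alpha}\leq L'(x)/(\alpha x^{\alpha-1})\leq q^{\alpha-1}$. Hence $X\in\cW(\alpha,\delta)$ in both cases.

\begin{lemma}
\label{lem:exact}
For this lifetime, $H_n=K_n$ for every $n\in\dN$.
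\end{lemma}

\begin{proof}
Suppose first that $x\leq nq$ (for $\alpha>1$) or $x\leq1$ (for $\alpha=1$). Then $K_n(x)=nL(x/n)$. This is a lower bound for $H_n(x)$ because $H\geq L$ and $L$ is convex, and it is attained by splitting $x$ into $n$ equal parts.

Otherwise choose $j\geq1$ with $x\in nI_j$ (for $\alpha>1$) or $\ell_j\leq x\leq\ell_{j+1}$ (for $\alpha=1$), and put $y=(x-na_j)/\ell_j$. Then $0\leq y\leq n(2k_j+1)$, with $y\geq1$ when $\alpha=1$, and
\[
K_n(x)=nL(a_j)+p_j\ell_jy+\eps_jp_j\ell_jB_{n,k_j}(y).
\]
For every real $t$ with $a_j+\ell_jt\geq0$, we claim that
\begin{equation}
\label{eq:support}
H(a_j+\ell_jt)\geq L(a_j)+p_j\ell_jt+\eps_jp_j\ell_j\left(B_{1,k_j}(t)+(-t)_+\right).
\end{equation}
For $t\geq0$ this follows from the convexity of $L$ and the nonnegativity of the other bumps. Negative $t$ occur only when $\alpha>1$. In that case the claim follows from $L(a_j+\ell_jt)\geq L(a_j)+p_{j-1}\ell_jt$ and $p_j-p_{j-1}\geq\eta p_j$.

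Summing (\ref{eq:support}) over the $n$ parts of any decomposition of $x$ and using Lemma~\ref{lem:bump}(a), we get $H_n(x)\geq K_n(x)$. Equality holds in (\ref{eq:support}) for $t\in[0,2k_j+1]$ when $\alpha>1$, and for $t\in\{0\}\cup[\frac12,2k_j+1]$ when $\alpha=1$. So Lemma~\ref{lem:bump}(b) provides a decomposition attaining $K_n(x)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $\alpha\geq1$, $0<\delta<1$ and $N\subset\dN$. There is $X\in\cW(\alpha,\delta)$ with $\cN(X)=N$. Moreover, for this $X$:
\begin{enumerate}
\item[(a)] if $n\in N$, then $\Delta_s(S_n)=O(s^{-1}\log s)$;
\item[(b)] if $n\notin N$, there is $c>0$ such that, for all large $M$, at least $c\log M$ of the steps $s\leq M$ satisfy $\Delta_s(S_n)\geq c$.
\end{enumerate}
The constants may depend on $n$.
\end{theorem}

\begin{proof}
Take the lifetime constructed above, so that $H_n$ is given by (\ref{eq:K}). By Lemma~\ref{lem:weibull}(c), it suffices to prove (a) and (b).

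\begin{description}
\item[{\rm\textit{The case $n\in N$.}}] The terms of (\ref{eq:K}) with $k_j<n$ vanish identically, and those with $k_j=n$ have $\eps_j=0$. Only terms with $k_j>n$ remain. Therefore $H_n'$ is positive and piecewise affine, with locally finitely many pieces in $(0,\infty)$, and all its jumps are upward. Between breakpoints, $H_n''=0$ outside the intervals $A_{n,j}$. On $A_{n,j}$ we have $H_n'\geq p_j/2$ and $H_n''\geq-2\eps_jp_j/\ell_j$, so (\ref{eq:C0}) gives
\[
\tfrac12H_n'(x)+xH_n''(x)\geq p_j\left(\tfrac14-2\eta C_0\right)\geq0 .
\]
Thus $x^{1/2}H_n'(x)$ is nondecreasing, and Proposition~\ref{prop:conv} proves (a).

\item[{\rm\textit{The case $n\notin N$.}}] Restrict $j$ to the arithmetic progression on which $k_j=n$. Put $\eps=\eta/n^2$ and $x_j=na_j+(n+\frac14)\ell_j$. By (\ref{eq:peak}),
\[
H_n(x)\leq H_n(x_j)+p_j(x-x_j)-\tfrac12\eps p_j|x-x_j|\qquad\text{for }|x-x_j|\leq\ell_j/4 .
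\]
The ratio $x_j/\ell_j$ does not depend on $j$. So, for a small $\rho>0$ independent of $j$, we may take $x=x_je^{\pm\rho}$ and obtain
\[
2H_n(x_j)-H_n(x_je^{-\rho})-H_n(x_je^{\rho})\geq p_jx_j\left(\eps\sinh\rho-2(\cosh\rho-1)\right).
\]
The last factor is positive for small $\rho$, and $p_jx_j\asymp x_j^\alpha$. Proposition~\ref{prop:div} gives steps $s_j\asymp x_j^\alpha$ with $\Delta_{s_j}(S_n)\geq c$ for large $j$.

It remains to count these steps. The ratio of consecutive $x_j$ is at least $q$ (for $\alpha>1$) or $3$ (for $\alpha=1$), so each integer occurs a bounded number of times among the $s_j$. Also $\log x_j=O(j)$; for $\alpha=1$ this follows from $\log\ell_j\leq2\sum_{i<j}k_i\leq4j$. Hence at least $c\log M$ distinct $s_j$ are at most $M$, which proves (b).\qedhere
\end{description}
\end{proof}

\begin{remark}
The order $\log M$ in (b) is the largest possible. By Lemma~\ref{lem:weibull}(a), every $X\in\cW(\alpha,\delta)$ satisfies $\sum_{s\leq M}\Delta_s(S_n)=O(\log M)$ for each $n$.
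\end{remark}

\begin{remark}
If $\alpha>1$ and $\delta\leq(\alpha-1)/(\alpha+1)$, then $xH'(x)\geq H(x)$ almost everywhere, so $H(x)/x$ is nondecreasing. Thus $\cN(X)$ is arbitrary among lifetimes with increasing failure rate average, although it is always $\dN$ among lifetimes with increasing failure rate.
\end{remark}

\section{Iterated distributions induced by perturbed Weibull laws with $\alpha<1$}

For shape parameters below $1$, small perturbations cannot separate the convolution powers. The reason is that the tails of $X$ and $S_n$ remain comparable, the property known as O-subexponentiality (see~\cite{XFW15} and the references there). We determine exactly how large the perturbation may be.

\begin{theorem}
\label{thm:threshold}
Let $0<\alpha<1$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] If $\delta\leq2^{1-\alpha}-1$, then $\cN(X)$ is $\emptyset$ or $\dN$ for every $X\in\cW(\alpha,\delta)$.
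\item[(b)] If $\delta>2^{1-\alpha}-1$, there is $X\in\cW(\alpha,\delta)$ with $1\in\cN(X)$ and $2\notin\cN(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts depend on the function
\[
\phi(\tau)=(1+\delta)\left(1-(1-\tau)^\alpha\right)-(1-\delta)\tau^\alpha,\qquad0\leq\tau\leq\tfrac12 .
\]
It is strictly convex, $\phi(\tau)\sim-(1-\delta)\tau^\alpha$ as $\tau\to0$, and $\phi(\frac12)=1+\delta-2^{1-\alpha}$.

\begin{description}
\item[{\rm\textit{The case $\delta\leq2^{1-\alpha}-1$.}}] Here $\phi(\frac12)\leq0$, so $\phi<0$ on $(0,\frac12)$. Consequently $\phi(\tau)\leq-c\tau^\alpha$ on $[0,\frac14]$ and, by convexity, $\phi(\tau)\leq-c(\frac12-\tau)$ on $[\frac14,\frac12]$. The bounds on the failure rate give $H(x)-H(x-\tau x)-H(\tau x)\leq x^\alpha\phi(\tau)$. From
\[
\Fb_{S_2}(x)=\Fb_X(x/2)^2+2\int_0^{x/2}\Fb_X(x-y)\Fb_X(y)H'(y)\,dy
\]
we therefore obtain
\[
\frac{\Fb_{S_2}(x)}{\Fb_X(x)}\leq1+Cx^\alpha\int_0^{1/4}\tau^{\alpha-1}e^{-cx^\alpha\tau^\alpha}\,d\tau
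+Cx^\alpha\int_{1/4}^{1/2}e^{-cx^\alpha(1/2-\tau)}\,d\tau\leq C .
\]
If $\Fb_{S_n}\leq C_n\Fb_X$, conditioning on $X_{n+1}$ gives $\Fb_{S_{n+1}}\leq C_n\Fb_{S_2}$. By induction, $\Fb_X\leq\Fb_{S_n}\leq C_n\Fb_X$ for every $n$, with suitable constants $C_n$. The densities of the variables $Z_s$ built from $X$ and from $S_n$ then have ratio in $[1/C_n,C_n]$. So the second condition in Lemma~\ref{lem:weibull}(c) holds for both or for neither.

\item[{\rm\textit{The case $\delta>2^{1-\alpha}-1$.}}] Define $R>2$ by $(1+\delta)(2/R)^{\alpha/2}=1-\delta$, and let $a_j=R^{j^2}$ for $j\geq1$. Take $H'(x)=\alpha x^{\alpha-1}g(x)$, where
\[
g(x)=(1+\delta)\min\left\{1,(2a_j/x)^{\alpha/2}\right\}\quad\text{on }[a_j,Ra_j],
\]
and $g=1-\delta$ outside these intervals. Then $X\in\cW(\alpha,\delta)$, and $x^{\alpha/2}g(x)$ is nondecreasing. Proposition~\ref{prop:conv}, with $\gamma=\alpha/2$, gives $1\in\cN(X)$.

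Since $a_{j-1}/a_j\to0$, we have, uniformly on $[0,2]$,
\[
a_j^{-\alpha}H(a_jx)\longrightarrow h(x)=(1-\delta)x^\alpha+2\delta(x^\alpha-1)_+ .
\]
Hence $a_j^{-\alpha}H_2(a_jx)\to h_2(x)=\min_{0\leq y\leq x}(h(y)+h(x-y))$ on the same interval. For $1\leq x\leq2$, the function being minimized is concave on each of $[0,x-1]$, $[x-1,1]$ and $[1,x]$. Therefore
\[
h_2(x)=\min\{h(x),\,h(1)+h(x-1)\}=h(x)-x^\alpha\left(\phi(1-1/x)\right)_+ .
\]
Now $\phi(\frac12)>0$, so $\phi$ has a zero $\tau_0\in(0,\frac12)$, and $\phi'(\tau_0)>0$ by convexity. Thus $h_2'$ jumps downward at $x_0=1/(1-\tau_0)\in(1,2)$. It follows that $2h_2(x_0)>h_2(x_0e^{-\rho})+h_2(x_0e^{\rho})$ for small $\rho>0$. So (\ref{eq:corner}) holds with $n=2$ and $x_j=x_0a_j$ for all large $j$, and $2\notin\cN(X)$.\qedhere
\end{description}
\end{proof}

Combining Theorems~\ref{thm:main} and~\ref{thm:threshold} gives one condition for all shape parameters.

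\begin{corollary}
Let $\alpha>0$ and $0<\delta<1$. The implication $n\in\cN(X)\Rightarrow n+1\in\cN(X)$ holds for all $n$ and all $X\in\cW(\alpha,\delta)$ if and only if $1+\delta\leq2^{1-\alpha}$.
\end{corollary}

\begin{remark}
For $\alpha<1$ and $\delta>2^{1-\alpha}-1$, we have not determined all the sets that occur as $\cN(X)$.
\end{remark}

\section{Non-exponential limits and limits without rescaling}

We return to general lifetimes with finite moments. Non-exponential limits do occur, for example for the lognormal law (see~\cite{VSL81,JBH16}). They cannot display the behavior found in Theorem~\ref{thm:main}.

\begin{theorem}
Assume that some $S_n$ is attracted to a law $G$ that is not exponential. Then every $S_k$, $k\geq1$, is attracted to $G$, with the same constants $c_s$.
\end{theorem}

\begin{proof}
Take $Y=S_n$, $m_s=\dE Y^s$ and $r_s=m_s/m_{s-1}$. Lemma~\ref{lem:general}(b) gives $\liminf\Delta_s(Y)>0$, and Lemma~\ref{lem:general}(a) then gives $\liminf z_{s+1}/z_s>1$. The sequence $r_s$ is nondecreasing and equals $sz_s/(s-1)$ for $s\geq2$. So there are $\theta>1$ and $s_0$ such that $r_{l+d}\geq\theta^{d-s_0}r_l$ for all $l,d\geq1$. For $1\leq i\leq s/2$ it follows that
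\[
\frac{m_im_{s-i}}{m_s}=\prod_{l=1}^i\frac{r_l}{r_{l+s-i}}\leq\theta^{i(s_0-s/2)} .
\]
Consequently,
\begin{equation}
\label{eq:mixed}
\sum_{i=1}^{s-1}\binom si m_im_{s-i}\leq2m_s\sum_{i\geq1}\left(s\theta^{s_0-s/2}\right)^i=o(m_s).
\end{equation}

We claim that $\dE S_k^s=k\,\dE X^s+o(m_s)$ for each $k$. This is trivial for $k=1$. If it holds for $k$, then $\dE X^s\leq m_s$ gives $\dE S_k^s\leq C_km_s$ for all $s$. The binomial expansion of $(S_k+X_{k+1})^s$ and (\ref{eq:mixed}) then give the claim for $k+1$. Taking $k=n$ shows that $m_s\sim n\,\dE X^s$, and so $\dE S_k^s\sim k\,\dE X^s$ for every $k$.

For $x\geq0$ put $Q_s(x)=\dE(S_k-x)_+^s-k\,\dE(X-x)_+^s$. For $s\geq1$ the function $t\mapsto(t-x)_+^s$ is superadditive on $[0,\infty)$, so $Q_s\geq0$. For $s\geq2$ we have $Q_s'=-sQ_{s-1}\leq0$, and so $Q_s(x)\leq Q_s(0)$. By (\ref{eq:closed}),
\[
\left|\Ts{S_k}{s+1}(x)-\Ts{X}{s+1}(x)\right|=\frac{|Q_s(x)-Q_s(0)\Ts{X}{s+1}(x)|}{\dE S_k^s}\leq\frac{Q_s(0)}{\dE S_k^s}\longrightarrow0 .
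\]
The bound is uniform in $x$. Applying it to both $k$ and $n$ proves the theorem.
\end{proof}

Finally, we consider the exact conclusion of \cite[Corollary~11]{AHO19}, where there is no rescaling. Let $\cU(X)$ be the set of $n$ such that $\Ts{S_n}{s}(x)\to e^{-x}$ for every $x\geq0$. That corollary gives $\cU(X)=\dN$ for the standard exponential law.

\begin{theorem}
\label{thm:unscaled}
For every lifetime $X$ with finite moments, $\cU(X)$ is empty or has the form $\{n_0,n_0+1,\ldots\}$. For each $0<\delta<1$, every such set equals $\cU(X)$ for some $X\in\cW(1,\delta)$.
\end{theorem}

\begin{proof}
We first check that $\Ts{Y}{s}(x)\to e^{-x}$ for all $x\geq0$ if and only if
\begin{equation}
\label{eq:root}
\left(\dE Y^s/s!\right)^{1/s}\longrightarrow1 .
\end{equation}
If the tails converge, the identity $\mus{Y}{s}\,T_{Y,s+1}(1)=\int_0^1\Ts{Y}{s}(t)\,dt$ gives $\mus{Y}{s}\to1$. Then (\ref{eq:root}) follows from $\dE Y^s/s!=\prod_{i\leq s}\mus{Y}{i}$. Conversely, (\ref{eq:root}) gives $\log J_s=s\log s-s+o(s)$. For $0<\eps<1$ and $i=\lfloor\eps s\rfloor$, the monotonicity of $z_s$ yields
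\[
(1-\eps+o(1))\,s\leq(J_s/J_{s-i})^{1/i}\leq z_s\leq(J_{s+i}/J_s)^{1/i}\leq(1+\eps+o(1))\,s .
\]
Hence $z_s\sim s$. So $\mus{Y}{s}\to1$ and, by Lemma~\ref{lem:general}(a), $\Delta_s(Y)\to0$, which gives the convergence of the tails.

Let $n\in\cU(X)$. By (\ref{eq:root}), $\dE e^{\theta S_n}=(\dE e^{\theta X})^n$ is finite for $0<\theta<1$. Then so is $\dE e^{\theta S_{n+1}}$, and $\limsup(\dE S_{n+1}^s/s!)^{1/s}\leq1$. Since $S_{n+1}\geq S_n$, the lower limit is at least $1$. Thus $n+1\in\cU(X)$.

For the examples, use the construction of Section~4 with $\alpha=1$ and with $N$ the required set. Then $\cU(X)\subset\cN(X)=N$. If $n\in N$, every $j$ with $\eps_j\neq0$ has $k_j<n$, so $H_n(x)=x$ by Lemma~\ref{lem:exact}. Now (\ref{eq:tail}) reads $e^{-x}\leq\Fb_{S_n}(x)\leq(1+x)^{n-1}e^{-x}$, which implies (\ref{eq:root}) for $S_n$.
\end{proof}

\end{document}
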